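\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}

\title{Changepoint Detection over Graphs:\\ Constant-Factor Bounds on the Critical SNR\\ and a Computational Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of testing, from one noisy observation at each of the $n$ vertices of a graph, whether a signal is constant or takes two values separated by a cut of sparsity at most $\rho$. The known guarantees for general graphs are spectral, and can exceed the critical signal-to-noise ratio (SNR) by a power of $n$. We introduce the packing scan statistic, together with an explicit combinatorial quantity that controls its power and limits the power of every other test. The two bounds agree up to a universal constant in the SNR, with no logarithmic loss, once $\rho$ is multiplied by a factor that is constant on graphs excluding a fixed minor and $O(\log n)$ in general. The test runs in polynomial time, and its guarantee is never of larger order than the spectral ones. We then show that some such factor is unavoidable. A polynomial-time test with a polylogarithmic factor $\alpha$ yields circuits that approximate sparsest cut within $O(\alpha)$. With no factor, polynomial-time tests lose $n^{1/4-o(1)}$ in the SNR unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
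\end{abstract}

\section{Introduction}

This article is about deciding whether noisy measurements on a network hide a cluster of vertices whose mean differs from an unknown background level. We use the formulation of Sharpnack, Rinaldo and Singh \cite{SRS12}, in which all that is known about the cluster is that its cut sparsity is at most $\rho$. Their main theorem shows that the spectral scan statistic (SSS) succeeds when the SNR dominates the first quantity below, where the $\lambda_i$ are the Laplacian eigenvalues. Their graph Fourier scan statistic (GFSS) \cite{SRS16} later lowered this to the second:
\begin{equation}\label{eq:old}
\Big(\sum_{i>1}\min\{1,\rho/\lambda_i\}\Big)^{1/2},\qquad
\Big(\sum_{i>1}\min\{1,\rho^2/\lambda_i^2\}\Big)^{1/4}.
\end{equation}
Both tests guard against all smooth signals, most of which look nothing like a cluster. On a weighted path studied below, the second quantity is at least of order $n^{1/8}$, while the critical SNR is of order $\sqrt{\log\log n}$. Whether a polynomial-time test can reach the critical SNR on every graph was left open in \cite[Section 4.A]{SRS16}.

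We replace the spectrum by packings, that is, families of disjoint clusters with small boundary. Every packing makes detection hard to a degree that can be written down explicitly. Conversely, one can draw a packing, without looking at the data, so that any given cluster is likely to be well represented by its members. The packings in the converse have somewhat larger boundaries than those in the lower bound, and we show that this discrepancy is tied to the approximability of sparsest cut.

{\bf Contributions.} (1) We define a combinatorial quantity $\Psi$ and show that every test needs an SNR of order $\sqrt{\Psi(\rho/3)}$. (2) In our main result we give a polynomial-time test that needs an SNR of order $\sqrt{\Psi(\alpha\rho)}$, and never more than the order of \eqref{eq:old}. Here $\alpha=O(\log h)$ on graphs with no $K_h$ minor and $\alpha=O(\log n)$ on all graphs, with a smaller factor at low SNR. (3) Without a limit on running time we obtain a factor $\alpha$ that is logarithmic in the SNR and independent of $n$, and we show that it is sharp. (4) We answer the question of \cite{SRS16} in the negative for weighted graphs, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. We also reduce the approximation of sparsest cut to testing with a factor $\alpha$.

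{\bf Related Work.} The closest results are those of \cite{SRS12,SRS16}. Besides \eqref{eq:old}, they include the lower bound $N^{1/4}$ for graphs that are nearly covered by $N$ disjoint admissible clusters of equal size \cite[Theorem 2]{SRS16}, which our Theorem \ref{thm:lower} extends. The GFSS also handles alternatives that are not piecewise constant, which we do not treat. The tests of \cite{SKS13a,SKS13b} concern a different class, in which the cut size is bounded instead of the sparsity; the first already uses a random multiscale basis. Other structured classes are studied in \cite{ABDL,ACD}, and conjectural computational gaps for signals on edges in \cite{CPR}. Recent work \cite{APV,ZW} expresses the detection radius of an arbitrary set of directions as an optimization over all priors. It does not evaluate this optimum for sparse cuts or give an efficient test for them.

Several of our tools are borrowed. Second moment lower bounds and the combination of linear, quadratic and thresholded statistics are classical \cite{IS,Baraud}, as is the iterated logarithm paid for an unknown scale \cite{Spokoiny}. Our relaxation and its rounding follow work on small-set expansion \cite{Bansal,CMM}, where factors of the form $\sqrt{\log n\log k}$ appear, and use the metric decompositions of \cite{ALN,CKR,CCGGP,CF,KPR}. Turning metric decompositions into one distribution that serves all cuts is an idea of R\"acke \cite{Racke}. The hardness proofs use the hybrid argument \cite{Yao} and the minimax argument of Nisan in \cite{Imp}.

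\subsection{Problem Setup}

Let $G=(V,E)$ be a connected undirected graph on $n\ge2$ vertices with positive edge weights $w_{uv}$. We observe
\[
y=\beta+\xi,\qquad \xi\sim N(0,\sigma^2I_n),
\]
with $\sigma$ known. Dividing by $\sigma$, we take $\sigma=1$, so that $\eta$ below is the SNR. Write $\bar C=V\setminus C$, let $w(\partial C)$ be the total weight of the edges between $C$ and $\bar C$, and put
\[
\Ccal(\rho)=\big\{C:\ \emptyset\ne C\subsetneq V,\ \ w(\partial C)\le\rho\,|C||\bar C|/n\big\}.
\]
With $\bar\beta$ the average of the entries of $\beta$, the hypotheses are
\[
H_0:\ \beta=\mu\one
\qquad\text{vs}\qquad
H_1(\rho,\eta):\ \beta=\mu\one+\delta\one_C,\quad C\in\Ccal(\rho),\quad \|\beta-\bar\beta\one\|\ge\eta,
\]
where $\mu,\delta\in\mathbb R$ and $C$ are unknown. Note that $\|\beta-\bar\beta\one\|^2=\delta^2|C||\bar C|/n$. The class is closed under complements, so we may always take $|C|\le n/2$.

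\begin{definition}
The {\bf risk} of a possibly randomized test is the sum of its worst-case type 1 and type 2 error probabilities. A sequence of tests {\bf asymptotically distinguishes} the hypotheses if its risk tends to $0$. The {\bf critical SNR} $\eta^*(\rho)$ is the infimum of the $\eta$ for which some test has risk at most $1/4$. A test with inputs $(G,\rho,\eta,y)$ is {\bf $(\alpha,K)$-competitive} if it has risk at most $1/4$ against $H_1(\rho,K\eta)$ whenever some test has risk at most $1/4$ against $H_1(\alpha\rho,\eta)$.
\end{definition}

{\bf Notation.} The Laplacian of $G$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and $D_\rho=\#\{i>1:\lambda_i\le2\rho\}$. We write $\chi^2_D(\Lambda)$ for the chi-square law with $D$ degrees of freedom and noncentrality $\Lambda$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are universal unless we say otherwise.

\section{Methods}

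A {\em $\phi$-packing} is a family $\Pcal$ of disjoint nonempty sets $S\subset V$, called blocks, with
\[
|S|\le 2n/3\qquad\text{and}\qquad w(\partial S)\le\phi|S|.
\]
The {\em scale} of a block is $j(S)=\lfloor\log_2|S|\rfloor$. Let $N_j$ be the number of blocks of scale $j$, and list the nonzero counts as $N_{(1)}\ge N_{(2)}\ge\cdots$. Define
\begin{equation}\label{eq:psi}
\psi(\Pcal)=\max_i\Big\{\sqrt{N_{(i)}\log(ei)}+\log(ei)\Big\},\qquad
\Psi(\phi)=\max\{\psi(\Pcal):\Pcal\text{ is a $\phi$-packing}\},
\end{equation}
with $\psi(\emptyset)=2$. A nonempty packing occupies at most $e^{\psi-1}$ scales, and $N_{(i)}\le|\Pcal|/i$. It follows that
\begin{equation}\label{eq:facts}
N_{(i)}\le\frac{\psi^2}{\log(ei)},\qquad |\Pcal|\le e^{2\psi-1},\qquad 2\le\psi\le3\sqrt{|\Pcal|}.
\end{equation}

We first define the statistic for a given packing, with $\psi=\psi(\Pcal)$ and an integer confidence parameter $b\ge50$. To remove $\mu$, set $\tilde y=y-\bar y\one+\zeta\one$, where $\zeta\sim N(0,1/n)$ is drawn independently. Then $\tilde y\sim N(\beta-\bar\beta\one,I_n)$. Let $z_S=|S|^{-1/2}\sum_{v\in S}\tilde y_v$. Call a block {\em large} if $|S|\ge n/(64\psi^2)$, and let $U_j$ be the union of the blocks of scale less than $j$ that are not large. For an integer $j$, write $a_S=2^{j(S)-j}$ and
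\[
Q=\frac14\sum_{S\text{ large}}(z_S^2-1),\qquad
A_j=2^{-j/2}\sum_{v\in U_j}\tilde y_v,\qquad
B_j=\sum_{S:\,j(S)\ge j}a_S\Big(1\{z_S^2\ge4a_S\}-\PP\{\chi_1^2\ge4a_S\}\Big).
\]
The {\em packing scan statistic} is
\[
\hat p(\Pcal)=\psi^{-1}\max\Big\{Q,\ \max_j|A_j|,\ \max_jB_j\Big\},
\]
where $j$ ranges over the integers with $(96b\psi)^{-1}\le2^j\le n$. The index $j$ guesses the scale at which a single block becomes visible. Smaller blocks are pooled in $A_j$ and bigger ones are thresholded in $B_j$. The weights in both decay geometrically away from $j$ in their effect on the null variance, which is why no logarithm is lost.

It remains to choose the packing. A set $S$ is {\em good} for $C$ if $|S\cap C|\ge\frac34|S|$, and a packing {\em captures} $C$ if its good blocks contain at least half of $C$. The construction takes a parameter $r\ge2$ and comes in three versions. With $c_0$ a large universal constant,
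\begin{equation}\label{eq:alpha}
\begin{array}{lll}
\text{(i)}&\alpha=c_0\sqrt{\log n\,\log r}&\text{on every graph, in polynomial time;}\\
\text{(ii)}&\alpha=c_0\log h&\text{on graphs with no $K_h$ minor, in expected polynomial time;}\\
\text{(iii)}&\alpha=c_0\log r&\text{on every graph, with no bound on the time.}
\end{array}
\end{equation}
We will assume that $\Psi(\alpha\rho)\le r$. By \eqref{eq:facts} this is automatic for $r=3\sqrt n$, a choice that gives $\alpha=O(\log n)$ in (i) and costs nothing in (ii).

Add a point $o$ to $V$. In versions (i) and (ii), let $\Dcal$ be the set of semimetrics $d$ on $V\cup\{o\}$ that are of negative type (that is, $\sqrt d$ is Euclidean) and satisfy
\[
\sum_{v\in V}d(o,v)\le1,\qquad\sum_{uv\in E}w_{uv}\,d(u,v)\le\rho.
\]
In version (iii) we also require $d$ to be a nonnegative combination of cut semimetrics. In all versions $\Dcal$ is compact and convex. For $C\in\Ccal(\rho)$ it contains $d_C(u,v)=|\one_C(u)-\one_C(v)|/|C|$, where $\one_C(o)=0$. For a family $\Fcal$ of disjoint subsets of $V$, define
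\[
\err(\Fcal,d)=\sum_{v\in V\setminus\bigcup\Fcal}d(o,v)+\sum_{S\in\Fcal}\frac2{|S|}\sum_{u\in S}\sum_{v\in S}d(u,v).
\]

\begin{lemma}\label{lem:round}
Let $\alpha$ be as in \eqref{eq:alpha} and suppose that $\Psi(\alpha\rho)\le r$. Given $d\in\Dcal$, one can draw, within the time stated in \eqref{eq:alpha}, a family $\Fcal$ of disjoint sets with $w(\partial S)\le\alpha\rho|S|$ for all $S\in\Fcal$ and $\EE\,\err(\Fcal,d)\le1/8$.
\end{lemma}

The proof is in the appendix. Since $\err$ is linear in $d$, we can exchange the order of the quantifiers.

\begin{proposition}\label{prop:capture}
Under the same assumptions, and within the time stated in \eqref{eq:alpha}, one can draw an $\alpha\rho$-packing that captures each fixed $C\in\Ccal(\rho)$ with $|C|\le n/2$ with probability at least $1/2$.
\end{proposition}

\begin{proof}
View $d$ as a vector indexed by unordered pairs. The set $\Dcal$ has Euclidean diameter at most $n$, and the gradient of $\err(\Fcal,\cdot)$ has norm at most $2n$. Start from $d_1=0$. For $t=1,\dots,T=1024n^4$, draw $\Fcal_t$ from $d_t$ by Lemma \ref{lem:round}, and let $d_{t+1}$ be the projection of $d_t+(64n^2)^{-1}\nabla\err(\Fcal_t,\cdot)$ onto $\Dcal$. The regret bound for online gradient ascent \cite{Zink} gives, for every $d\in\Dcal$ and every outcome,
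\[
\frac1T\sum_t\err(\Fcal_t,d)\le\frac1T\sum_t\err(\Fcal_t,d_t)+\frac{2n^2}{\sqrt T}.
\]
The last term is $1/16$. In (i) and (ii) the projection is a semidefinite program, and $\Dcal$ contains a ball around a small multiple of the uniform metric. So a point of $\Dcal$ within any inverse polynomial distance of the projection can be found in polynomial time, and using it adds at most another $1/16$. Choosing $t$ uniformly, we obtain $\EE\,\err(\Fcal_t,d_C)\le1/4$.

A set $S$ contributes $4|S\cap C||S\setminus C|/(|S||C|)$ to $\err(\Fcal_t,d_C)$, which is at least $|S\cap C|/|C|$ if $S$ is not good. Thus $\err(\Fcal_t,d_C)$ bounds the fraction of $C$ outside good sets. By Markov's inequality this fraction is at most $1/2$ with probability at least $1/2$. A set with more than $2n/3$ vertices is never good, and deleting it leaves a packing.
\end{proof}

The {\em packing scan test} draws $b$ independent packings from Proposition \ref{prop:capture} and rejects $H_0$ if $\hat p(\Pcal)\ge b$ for one of them. It also rejects if $(\|\Pi y\|^2-D_\rho)/4\ge b\psi_0$. Here $\Pi$ projects onto the Laplacian eigenvectors with $0<\lambda_i\le2\rho$, and $\psi_0=\max\{2,\sqrt{D_\rho}\}$.

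\section{Theoretical Analysis}

We begin with the lower bound, whose proof is in the appendix.

\begin{theorem}\label{thm:lower}
If $\Ccal(\rho)\neq\emptyset$, then every test has risk at least $1-9\eta/\sqrt{\Psi(\rho/3)}$ against $H_1(\rho,\eta)$.
\end{theorem}

Our main result shows that the same quantity governs the packing scan test.

\begin{theorem}\label{thm:main}
Let $\alpha$ be as in \eqref{eq:alpha} and suppose that $\Psi(\alpha\rho)\le r$. The packing scan test has risk at most $2^{1-b}$ against $H_1(\rho,\eta)$ whenever
\[
\eta^2\ \ge\ 25000\,b\,\min\{\Psi(\alpha\rho),\ \psi_0\}.
\]
\end{theorem}

\begin{proof}
We use two lemmas that are proved in the appendix. The first is a standard estimate.

\begin{lemma}\label{lem:chi}
Let $X\sim\chi^2_D(\Lambda)$, $\psi\ge2$, $D\le64\psi^2$ and $b\ge50$. The event $(X-D)/4\ge b\psi$ has probability at most $e^{8-b}$ if $\Lambda=0$, and at least $1-e^{-b}$ if $\Lambda\ge256b\psi$.
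\end{lemma}

\begin{lemma}\label{lem:block}
Fix a packing $\Pcal$. Under $H_0$, $\PP\{\hat p(\Pcal)\ge b\}\le e^{9-b}$. If $\beta=\mu\one+\delta\one_C$, where $|C|\le n/2$, $\Pcal$ captures $C$ and $\delta^2|C|\ge25000\,b\,\psi(\Pcal)$, then $\PP\{\hat p(\Pcal)<b\}\le e^{3-b}$.
\end{lemma}

By the lemmas, the type 1 error is at most $(b+1)e^{9-b}$. Suppose the minimum is $\Psi(\alpha\rho)$. With probability at least $1-2^{-b}$ one of the packings captures $C$. It has $\psi(\Pcal)\le\Psi(\alpha\rho)$, and $\delta^2|C|\ge\eta^2$. The packings are independent of the data, so the type 2 error is at most $2^{-b}+e^{3-b}$.

Suppose instead that the minimum is $\psi_0$. The Laplacian Rayleigh quotient of $\beta-\bar\beta\one$ is $n\,w(\partial C)/(|C||\bar C|)\le\rho$, so at most half of its energy lies on eigenvalues above $2\rho$. Hence $\|\Pi\beta\|^2\ge\eta^2/2$, and the type 2 error is at most $e^{-b}$ by Lemma \ref{lem:chi}. Finally, $(b+1)e^{9-b}+e^{3-b}\le2^{-b}$ for $b\ge50$.
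\end{proof}

\begin{corollary}\label{cor:main}
Let $\Ccal(\rho)\ne\emptyset$. With $\alpha=O(\log n)$ on any graph, and $\alpha=O(\log h)$ on graphs with no $K_h$ minor,
\begin{equation}\label{eq:sandwich}
\sqrt{\Psi(\rho/3)}\ \lesssim\ \eta^*(\rho)\ \lesssim\ \min\Big\{\sqrt{\Psi(\alpha\rho)},\ D_\rho^{1/4}\Big\}.
\end{equation}
The packing scan test asymptotically distinguishes the hypotheses if $\eta$ is of larger order than the right side, which is at most a constant times either quantity in \eqref{eq:old}. Moreover, for a universal $K$, its three versions are $(\alpha',K)$-competitive with
\[
\alpha'=O\big(\sqrt{\log n\,\log(2+\eta)}\big),\qquad \alpha'=O(\log h),\qquad \alpha'=O(\log(2+\eta)),
\]
respectively.
\end{corollary}

\begin{proof}
Since $\Ccal(\rho)\ne\emptyset$, we have $D_\rho\ge1$. Apply Theorems \ref{thm:lower} and \ref{thm:main} with $r=3\sqrt n$, taking $b=50$ for \eqref{eq:sandwich} and letting $b$ grow slowly for distinguishability. Each eigenvalue counted by $D_\rho$ contributes at least $1/4$ to both sums in \eqref{eq:old}, which gives the comparison. For the last claim take $r=\max\{2,144\eta^2\}$ and $\alpha'=3\alpha$. If some test has risk at most $1/4$ against $H_1(3\alpha\rho,\eta)$, then $\Psi(\alpha\rho)\le144\eta^2$ by Theorem \ref{thm:lower}, and Theorem \ref{thm:main} applies with $b=50$.
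\end{proof}

On graphs excluding a fixed minor, the factor $\alpha$ can be dropped for most $\rho$. Indeed, $t\mapsto\log\Psi(e^t)$ is monotone, with total increase at most $\log n$ for $n\ge3$. Hence
\[
\int_{\mathbb R}\log\frac{\Psi(\alpha e^t)}{\Psi(e^t/3)}\,dt\le\log(3\alpha)\log n .
\]
So for any $\gamma>0$, outside a set of values of $\log\rho$ of measure $\gamma\log n$, the test attains $\eta^*(\rho)$ itself up to a constant depending only on $h$ and $\gamma$.

On general graphs, the factor in version (iii) has the best possible order.

\begin{proposition}\label{prop:cube}
Fix $r\ge6$, and let $\rho=2$ and $\alpha=\log_2(r/3)$. Every hypercube satisfies $\Psi(\alpha\rho)\le r$, but $\eta^*(\rho)\to\infty$ with the dimension.
\end{proposition}

We next ask whether a different polynomial-time test could avoid enlarging $\rho$. Such a test is a randomized algorithm that receives rational $G,\rho,\eta$, together with $y$ rounded to polynomially many binary places. The {\em $A$-gap sparsest cut problem} is to decide, for a connected weighted graph on $\ell$ vertices, whether $\Ccal(1)\ne\emptyset$ or $\Ccal(A)=\emptyset$.

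\begin{theorem}\label{thm:hard}
(a) Suppose a polynomial-time test is $(\alpha(n),K)$-competitive on all weighted graphs, with $K$ constant. Then for some constant $t$, circuits of polynomial size solve the $A$-gap sparsest cut problem with $A=4(t+2)\,\alpha(\ell^{3t})$.

(b) If a polynomial-time test is $(1,n^{1/4-\gamma})$-competitive on all weighted graphs for some $\gamma>0$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{theorem}

The proof is in the appendix. The exponent in (b) is sharp, since by \eqref{eq:sandwich} the packing scan test is $(1,O(n^{1/4}))$-competitive. By (a), a factor $\alpha=o(\sqrt{\log n})$ would improve on the approximation ratio of Arora, Rao and Vazirani \cite{ARV}. A recent preprint \cite{OAI} states that uniform sparsest cut is NP-hard to approximate within every constant. Granting that result, which we use nowhere else, no polynomial-time test is $(O(1),O(1))$-competitive on all graphs unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. The guarantee of version (ii) then cannot be extended to general graphs.

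\section{Specific Graph Models}

We now evaluate \eqref{eq:sandwich} on the three models of \cite{SRS12}, and on a path for which the logarithms in \eqref{eq:psi} decide the rate. In each case the two sides agree in order, so the packing scan test attains the critical SNR. Throughout we assume $\Ccal(\rho)\ne\emptyset$. The proofs are in the appendix.

\subsection{Balanced Binary Trees}
\begin{corollary}\label{cor:tree}
On the balanced binary tree with $\rho\le1$, $\eta^*(\rho)\asymp1+(n\rho)^{1/4}$.
\end{corollary}
The guarantee in \cite{SRS12} is $(n\rho)^{1/2}\log n$. The exponent $1/4$ is already reached by the GFSS.

\subsection{Lattice}
\begin{corollary}\label{cor:lattice}
On the $p\times p$ lattice with $\rho\le1$, $\eta^*(\rho)\asymp1+(n\rho^2)^{1/4}$.
\end{corollary}
For $\rho\asymp n^{-1/2}$, any diverging SNR is therefore enough. The guarantee in \cite{SRS12} is $n^{3/8}$, and the second quantity in \eqref{eq:old} is of order $n^{1/8}$.

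\subsection{Kronecker Graphs}
Fix a connected unweighted graph $H$ on $p$ vertices. The Kronecker graph of \cite{SRS12} is the Cartesian product of $\ell$ copies of $H$, with the edges of the $i$th copy weighted by $p^{i-\ell}$.
\begin{corollary}\label{cor:kron}
On this graph with $\rho\le1$, $\eta^*(\rho)\asymp1+(n\rho)^{1/4}$, with constants depending on $H$.
\end{corollary}

\subsection{A Weighted Path}
Give the edge $\{i,i+1\}$ of the path on $\{1,\dots,n\}$ the weight $i(n-i)/n$. Every initial segment then has sparsity $1$, so for $\rho\ge1$ the model contains the classical single changepoint problem.
\begin{corollary}\label{cor:path}
For fixed $\rho\ge9$, $\eta^*(\rho)\asymp\sqrt{\log\log n}$ as $n\to\infty$, with constants depending on $\rho$. Both quantities in \eqref{eq:old} are at least of order $n^{1/8}$.
\end{corollary}

\section{Discussion}

We have bounded the critical SNR above and below by counting disjoint clusters at each scale. The bounds differ by a universal constant and by a change in $\rho$, which is a constant factor on trees, planar graphs and every class that excludes a minor. For efficient tests on general graphs, some change in $\rho$ is necessary unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

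Our polynomial-time factor grows from $\sqrt{\log n}$ to $\log n$ with the SNR, and we do not know whether $\sqrt{\log n}$ is achievable throughout. We have not optimized the constants or the running time, and the test takes $\rho$ as an input.

\newpage
\section{Appendix}

\subsection{Proofs in Section 2}

We use three known results, each valid for every $\Delta>0$.
\begin{itemize}
\item[(M1)] \cite[Theorem 2]{CF}. A graph with no $K_h$ minor and with edge lengths has a random partition into sets of diameter at most $\Delta$ in its shortest-path metric, which cuts an edge of length $x$ with probability $O(x\log h/\Delta)$. It can be drawn in expected polynomial time.
\item[(M2)] \cite[Theorem 3.1]{ALN}. There are constants $c_1,c_2>0$ such that every metric $d$ of negative type on at most $n$ points has a random subset $Z$ with
$\PP\{u\in Z,\ d(v,Z)\ge c_1\Delta/\sqrt{\log n}\}\ge c_2$ whenever $d(u,v)\ge\Delta$.
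\item[(M3)] \cite{CCGGP}. A finite subset of $\mathbb R^D$ has a random partition into sets of diameter at most $\Delta$, which separates $x$ and $x'$ with probability $O(\sqrt D\|x-x'\|/\Delta)$.
\end{itemize}
They apply to semimetrics after points at distance zero are identified.

\begin{proof}[Proof of Lemma \ref{lem:round}]
Let $\varepsilon=1/112$, and call $m(v)=d(o,v)$ the mass of $v$.

{\em Step 1: levels.} Draw $U$ uniformly from $[0,1)$. For $i\in\mathbb Z$ let $\tau_i=2^{i+U}$ and $W_i=\{v:\tau_i\le m(v)<2\tau_i\}$. Vertices of mass zero lie in no level, and leaving them uncovered costs nothing. Consider an edge $uv$ with $m(u)>0$ and $x=m(v)/m(u)\le1$. Its endpoints fail to share a level with probability $\min\{1,\log_2(1/x)\}\le2(1-x)$. In that event it contributes at most $2w_{uv}m(u)$ to $\sum_i\tau_iw(\partial W_i)$. Since $m(u)-m(v)\le d(u,v)$, we obtain
\[
\EE\sum_i\tau_i\Gamma_i\le5\rho,\qquad\text{where}\quad
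\Gamma_i=w(\partial W_i)+\sum_{uv\in E:\ u,v\in W_i}w_{uv}\,\frac{d(u,v)}{\tau_i}.
\]
Discard the levels with $\Gamma_i>(5\rho/\varepsilon)|W_i|$. A level has mass at most $2\tau_i|W_i|$, so the expected discarded mass is at most $2\varepsilon$.

{\em Step 2: pruning.} Fix $U$ and a remaining level $W=W_i$, and let $d'=d/\tau_i$. Call a random family of disjoint subsets of $W$ {\em $L$-Lipschitz}, where $L\ge1$, if for every edge $uv$ inside $W$ the expected number of members containing exactly one of $u,v$ is at most $Ld'(u,v)$. Such a family satisfies
\[
\EE\sum_Sw(\partial S)\le L\Gamma_i\le5L\rho|W|/\varepsilon.
\]
To {\em prune} it is to delete the members with $w(\partial S)>\alpha\rho|S|$. If $\alpha\ge5L/\varepsilon^2$, pruning removes at most $\varepsilon|W|$ vertices in expectation. Every $L$ below meets this condition when $c_0$ is large.

{\em Step 3: sets of small diameter.} We construct a Lipschitz family of sets of $d'$-diameter at most $\varepsilon$ that covers all but $4\varepsilon|W|$ vertices of $W$. In version (ii), apply (M1) with $\Delta=\varepsilon$ to each component of $G[W]$, with edge lengths $d'$. The shortest-path metric dominates $d'$, so this works with $L=O(\log h)$.

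In versions (i) and (iii), let $k=\lceil32r^2/\varepsilon\rceil$. Call $v\in W$ {\em heavy} if at least $|W|/k$ points of $W$ are within $d'$-distance $\varepsilon/8$ of it, and {\em light} otherwise. Take a maximal set of heavy vertices with pairwise distances above $\varepsilon/4$, and call them centers. Their $\varepsilon/8$-balls are disjoint, so there are at most $\min\{k,n\}$ centers. Following \cite{CKR}, order the centers at random, draw one radius uniformly from $[\varepsilon/4,\varepsilon/2]$, and assign each vertex to the first center within that radius, if there is one. The resulting sets have diameter at most $\varepsilon$ and cover every heavy vertex.

To bound $L$, rank the centers by their distance to $\{u,v\}$. The pair is split only if the first center to reach it reaches exactly one of its points. For the center of rank $q$ to do this, it must precede the $q-1$ closer centers, and the radius must fall in an interval of length at most $d'(u,v)$. This has probability at most $4d'(u,v)/(\varepsilon q)$. Summing over $q$ gives $L=O(\min\{\log r,\log n\})$. It remains to show that at most $4\varepsilon|W|$ vertices are light. The next two steps do this, and are not part of the algorithm.

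{\em Step 4: an auxiliary partition.} We claim that $W$ has an $L'$-Lipschitz partition in which two points at $d'$-distance more than $\varepsilon/8$ share a part with probability at most $1/k$. Here $L'=O(\log k)$ in (iii) and $L'=O(\sqrt{\log n\log k})$ in (i).

In (iii), write $d'$ as a combination of cuts $J$ with coefficients $c_J\ge0$. Select each cut independently with probability $1-e^{-\theta c_J}$, where $\theta=8\varepsilon^{-1}\log k$, and take the common refinement. Two points stay together with probability $e^{-\theta d'(u,v)}$, which proves the claim.

In (i), take $Z$ from (M2), applied to $d'$ with $\Delta=\varepsilon/8$. Map $v$ to the random variable
\[
F(v)=\min\big\{1,\ d'(v,Z)\sqrt{\log n}/(c_1\Delta)\big\},
\]
viewed as a point of a finite-dimensional $L^2$ space. The map $F$ is $O(\sqrt{\log n})$-Lipschitz, and $\|F(u)-F(v)\|\ge\sqrt{c_2}$ when $d'(u,v)\ge\Delta$. Let $M$ be a matrix with $D=\lceil\log_2k\rceil$ rows and independent $N(0,1/D)$ entries. For $x\ne0$ we have $\EE\|Mx\|\le\|x\|$, and a Chernoff bound gives
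\[
\PP\{\|Mx\|\le\|x\|/4\}\le(e/16)^{D/2}\le1/k.
\]
Partitioning the points $MF(v)$ by (M3), with diameter $\sqrt{c_2}/4$, proves the claim.

{\em Step 5: few vertices are light.} Suppose that more than $4\varepsilon|W|$ are light, and let $s=4|W|/k$. In the auxiliary partition, the part containing a light vertex has expected size at most $2|W|/k$. So it has size at most $s$ with probability at least $1/2$. After pruning, the parts of size at most $s$ still cover at least $\varepsilon|W|$ vertices in expectation. Fix an outcome in which they do.

Merge these parts greedily into sets with sizes in $[s,2s)$, leaving fewer than $s$ vertices over. Disjoint unions preserve $w(\partial S)\le\alpha\rho|S|$, and $2s\le2n/3$. We therefore obtain an $\alpha\rho$-packing with at least
\[
\frac{\varepsilon|W|-s}{2s}=\frac{\varepsilon k}8-\frac12\ge2r^2
\]
blocks, which occupy at most two scales. Hence $\Psi(\alpha\rho)\ge r+1$, a contradiction.

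{\em Step 6: the error.} Let $\Fcal$ be the union, over the remaining levels, of the pruned families of Step 3. In each such level at most $5\varepsilon|W_i|$ vertices are uncovered in expectation, each of mass below $2\tau_i$. A set $S\subset W_i$ of $\Fcal$ contributes at most $2\varepsilon\tau_i|S|$ to the second sum in $\err$. Since $\sum_i\tau_i|W_i|\le1$,
\[
\EE\,\err(\Fcal,d)\le2\varepsilon+10\varepsilon+2\varepsilon=1/8.\qedhere
\]
\end{proof}

\subsection{Proofs in Section 3}

We use two standard facts. First, if $\beta,\beta'$ are independent draws from a prior, then the total variation distance between the resulting mixture and $N(0,I_n)$ is at most $\frac12\sqrt{\chi^2}$, where $\chi^2=\EE e^{\langle\beta,\beta'\rangle}-1$ \cite{IS}. Second, if $X$ is the size of the intersection of two independent uniform $m$-subsets of an $N$-set, then comparison with sampling with replacement \cite{Hoeffding} gives
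\begin{equation}\label{eq:hyp}
\EE(1+x)^X\le\exp(xm^2/N)\qquad\text{for }x\ge0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\psi=\Psi(\rho/3)$. If $\psi=2$, use a single alternative with $\bar\beta=0$ and $\|\beta\|=\eta$, which is within total variation $\eta/\sqrt{2\pi}$ of the null. Otherwise some $\rho/3$-packing has $N$ blocks at each of $i$ scales, where $\psi=\sqrt{NL}+L$ and $L=\log(ei)$. Write $\eta^2=\gamma\psi$. We may assume $\gamma\le1/81$, since otherwise the claim is trivial.

Let $m=\min\{\lceil\psi\rceil,\lceil N/6\rceil\}$. Choose a scale $j$ uniformly among the $i$ scales, let $C$ be the union of a uniform $m$-subset of its $N$ blocks, and set $\beta=\delta_j\one_C$ with $\delta_j^2=3\eta^2/(m2^j)$. Either $m=1$ or $m\le N/3$, and in both cases $|C|\le2n/3$. It follows that $C\in\Ccal(\rho)$ and $\delta_j^2|C||\bar C|/n\ge\eta^2$.

Two draws at different scales are orthogonal. At the same scale, $\langle\beta,\beta'\rangle\le6\gamma\psi X/m$, where $X\le m$ is the number of common blocks. If $m=\lceil\psi\rceil$, then $N\ge\psi\ge L$, so $\psi^2\le4NL$, and $m\le3\psi/2$. By \eqref{eq:hyp},
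\[
\log\EE e^{6\gamma\psi X/m}\le\frac{m^2}{N}\cdot\frac{12\gamma\psi}m\le\frac{18\gamma\psi^2}{N}\le72\gamma L.
\]
If $m<\lceil\psi\rceil$, then $N\le6\psi$, so $\psi\le\sqrt{6\psi L}+L$ and $\psi\le8L$. The same logarithm is then at most $6\gamma\psi\le48\gamma L$. By convexity,
\[
\chi^2\le\frac{e^{72\gamma L}-1}{i}\le\frac{72\gamma e^L}{i}\le196\gamma.
\]
The risk is therefore at least $1-7\sqrt\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chi}]
Let $Q=(X-D)/4$ and $s=1/(4\psi)\le1/8$. If $\Lambda=0$, then $\log\EE e^{Q/\psi}\le2Ds^2\le8$. In general,
\[
\log\EE e^{-Q/\psi}\le Ds^2-\frac{s\Lambda}{1+2s}\le4-\frac{\Lambda}{5\psi}.
\]
Both claims follow from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
We may assume $\Pcal\ne\emptyset$. The $z_S$ are independent Gaussians of variance $1$. Put $v_j=\sum_iN_i2^{-|i-j|}$, so that $v_j\le3\psi^2$ and $\sum_{j\in\mathbb Z}v_j=3|\Pcal|$. The statistic $A_j$ is Gaussian with variance $2^{-j}|U_j|\le2v_j$. If $a\ge1$, $|\theta|\le1$, and $Y$ is Bernoulli with mean $p\le e^{-2a}$, then
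\begin{equation}\label{eq:bern}
\log\EE e^{\theta a(Y-p)}\le p\,(e^{\theta a}-1-\theta a)\le\theta^2pe^a\le\theta^2/a.
\end{equation}

{\em The null.} We have $\PP\{\chi^2_1\ge4a\}\le e^{-2a}$ and $\sum_{j(S)\ge j}1/a_S\le v_j$. So each $X\in\{A_j,-A_j,B_j\}$ is centered and satisfies $\log\EE e^{\theta X}\le v_j\theta^2$ for $|\theta|\le1$. For $x\ge2$ this implies
\begin{equation}\label{eq:tail}
\PP\{X\ge x\}\le e^{-x^2/(4v_j)}+2v_je^{-x/2}.
\end{equation}
Indeed, if $x\le2v_j$, use the Chernoff bound with $\theta=x/(2v_j)$. If $x>2v_j$, Markov's inequality for $e^X-1-X$ gives the bound $(e^{v_j}-1)/(e^x-1-x)\le2v_je^{v_j-x}$.

We sum \eqref{eq:tail} over $j\in\mathbb Z$ with $x=b\psi$. By \eqref{eq:facts}, the second terms add up to at most $6e^{2\psi-1-b\psi/2}\le3e^{4-b}$. For the first terms, note that $v_j\le6\max_iN_i2^{-|i-j|/2}$, because $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$. Using \eqref{eq:facts} and $b^2/24\ge b$, they add up to at most
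\[
\sum_{q\ge1}\sum_{l\in\mathbb Z}\exp\big(-b\,2^{|l|/2}\log(eq)\big)
\le\sum_{q\ge1}q^{-b}\sum_{l\in\mathbb Z}e^{-b2^{|l|/2}}\le2e^{-b}.
\]
There are at most $64\psi^2$ large blocks, so Lemma \ref{lem:chi} applies to $Q$. Altogether,
\[
\PP\{\hat p\ge b\}\le e^{8-b}+3(2+3e^4)e^{-b}\le e^{9-b}.
\]

{\em The alternative.} The statistic is even in $\tilde y$, so take $\delta>0$. Since $|C|\le n/2$, a good block has $\EE z_S\ge\delta\sqrt{|S|}/4$. Choose $j$ with $2^j\le|C|/(48b\psi)<2^{j+1}$. This $j$ is in the scanned range, and $\delta^22^j\ge256$. One of the following three groups of good blocks contains at least $|C|/6$ points of $C$.

(1) {\em The large ones.} The noncentrality in $Q$ is at least $\delta^2|C|/96\ge256b\psi$, and Lemma \ref{lem:chi} applies.

(2) {\em Those inside $U_j$.} By \eqref{eq:facts}, $|U_j|\le\psi^2\sum_{i:\,2^i<n/(64\psi^2)}2^{i+1}\le n/16$. Hence
\[
\EE A_j=2^{-j/2}\delta\Big(|C\cap U_j|-\frac{|C||U_j|}{n}\Big)\ge\frac{\delta2^{j/2}}{10}\cdot\frac{|C|}{2^j}\ge2b\psi.
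\]
In this case let $X=A_j$.

(3) {\em Those of scale at least $j$.} Each has $\EE z_S\ge4\sqrt{a_S}$, so $\PP\{z_S^2<4a_S\}\le e^{-2a_S}$, and its term in $B_j$ has mean at least $a_S/2$. Their weights satisfy $\sum a_S\ge|C|/(12\cdot2^j)\ge4b\psi$. For every other block, $z_S^2$ is stochastically at least $\chi^2_1$. Replacing those $z_S$ by standard Gaussians gives a variable $X$ that is stochastically at most $B_j$ and has $\EE X\ge2b\psi$.

In cases (2) and (3) we have $\log\EE e^{-\theta(X-\EE X)}\le v_j\theta^2$ for $0\le\theta\le1$. In (3) this follows from \eqref{eq:bern}, applied to the complementary indicators for the good blocks. Taking $\theta=1/\psi$ gives $\PP\{X<b\psi\}\le e^{3-b}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cube}]
On the hypercube, $|\partial S|\ge|S|\log_2(n/|S|)$ \cite{Harper}. So a $2\alpha$-packing has at most $4^\alpha=(r/3)^2$ blocks, and $\Psi(2\alpha)\le r$ by \eqref{eq:facts}. The $\log_2n$ coordinate cuts belong to $\Ccal(2)$, and their centered indicators are orthogonal. The uniform prior on these vectors, scaled to norm $\eta$, has $\chi^2=(e^{\eta^2}-1)/\log_2n$. This tends to $0$ for every fixed $\eta$.
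\end{proof}

The next lemma combines the hybrid and minimax arguments of \cite{Yao,Imp}.

\begin{lemma}\label{lem:decoy}
Let $Y_0,Y_1$ be disjoint nonempty sets of strings of length at most $q$. Suppose that for all distributions $\nu_0$ on $Y_0$ and $\nu_1$ on $Y_1$ there is a random circuit of size at most $s$, taking $m$ strings, whose acceptance probabilities under $\nu_0^{\otimes m}$ and $\nu_1^{\otimes m}$ differ by at least $1/5$. Then a circuit of size polynomial in $q,s,m$ separates $Y_0$ from $Y_1$.
\end{lemma}

\begin{proof}
Change the inputs from $\nu_0$ to $\nu_1$ one at a time. Some step changes the acceptance probability by at least $1/(5m)$. Fixing the circuit and the other inputs, and negating if needed, we get a one-input circuit $f$ with $\EE_{\nu_1}f-\EE_{\nu_0}f\ge1/(5m)$. By the minimax theorem there is a distribution on such circuits with $\EE f(x_1)-\EE f(x_0)\ge1/(5m)$ for all $x_0\in Y_0$ and $x_1\in Y_1$. By Hoeffding's inequality and a union bound over strings, some sample of $O(qm^2)$ circuits estimates every $\EE f(x)$ within $1/(20m)$. Thresholding the sample average separates the two sets.
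\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Both parts follow one plan. Let $Y_1$ and $Y_0$ be sets of yes- and no-instances of length at most $q$, fix a witness for each yes-instance, and let $\nu_1,\nu_0$ be arbitrary distributions on the two sets. We build a graph and a signal from some instances drawn from $\nu_1$, whose witnesses we use, and from independent {\em decoys}. The decoys are drawn from $\nu_0$ in world 0 and from $\nu_1$ in world 1.

The {\em advantage} of the test is its rejection probability with the signal minus that with $\beta=0$. We will show that it is at least $3/4$ in world 0, where detection is statistically easy, and at most $1/4$ in world 1, where it is impossible. Then, either with or without the signal, the rejection probabilities in the two worlds differ by at least $1/4$. Hard-wire everything except the decoys, including the witnesses, the noise and the coins of the test. Discard the event, of vanishing probability, that a noise coordinate exceeds $n$ in absolute value. This gives the random circuit required by Lemma \ref{lem:decoy}.

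{\em Part (a).} Let $Y_0$ consist of graphs on $\ell$ vertices with $\Ccal(A)=\emptyset$. Let $Y_1$ consist of those that have a witness $S\in\Ccal(1)$ of a given size. It is enough to separate these two sets, since we can then take the disjunction over the sizes. Let $t\ge2$ be a constant chosen below, and put
\[
a=\ell^t,\qquad n=a^3,\qquad \rho=2(t+2),\qquad\eta=\lceil160\sqrt a\,\rceil.
\]
Thus $A=2\alpha\rho$, with $\alpha=\alpha(n)$.

Choose a uniform $a$-subset $I$ of $\{1,\dots,a^2\}$. Draw $G_i$ from $\nu_1$ for $i\in I$, and let the other $G_i$ be decoys. The graph $G$ is the disjoint union of the Cartesian powers $G_i^t$, with their first vertices joined by a path of unit edges. If $G_i$ has witness $S$, define $t$ disjoint {\em cells} of $G_i^t$: the products with one factor $S$ and all other factors $\bar S$. All cells have the same size. Since $w(\partial S)\le\min\{|S|,|\bar S|\}$, the boundary of a cell in $G$ has weight at most $t+2$ times its size.

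Let $C$ be the union of one uniformly chosen cell for each $i\in I$. Then $|C|\le a^2\le n/2$, so $C\in\Ccal(\rho)$. The signal is $\beta=\delta\one_C$ with $\delta^2|C|=2K^2\eta^2$, which belongs to $H_1(\rho,K\eta)$.

Consider world 0. For a decoy $G_i$ and any vertex set $J$ of $G_i^t$, apply the Efron--Stein inequality to $\one_J$, and use $\Ccal(A)=\emptyset$ on each axis-parallel copy of $G_i$. This gives
\[
|J|(a-|J|)/a\le w(\partial J)/A,
\]
with the boundary taken in $G_i^t$. Let $\Pi'$ project onto the vectors that are orthogonal to $\one$ and constant on the power of each decoy. Its rank is at most $2a^2$. If $C'\in\Ccal(\alpha\rho)$ and $x$ is its centered indicator, summing over the decoys gives
\[
\|x-\Pi'x\|^2\le w(\partial C')/A\le\|x\|^2/2.
\]
By Lemma \ref{lem:chi} with $\psi=a$ and $b=50$, a test based on $\|\Pi'y\|^2$ has risk below $1/4$ against $H_1(\alpha\rho,\eta)$. The competitive test therefore has advantage at least $3/4$.

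In world 1, the set $I$ is independent of $G$. Given $G$, two independent signals have inner product $\theta$ times their number of common cells, where $\theta=2K^2\eta^2/a\le2(161K)^2$. By \eqref{eq:hyp},
\[
1+\chi^2=\EE\Big(1+\frac{e^\theta-1}t\Big)^{|I\cap I'|}\le\exp\Big(\frac{e^\theta-1}t\Big).
\]
For a large constant $t$, depending only on $K$, we get $\chi^2\le1/4$. Every test then has advantage at most $1/4$.

{\em Part (b).} Let $Y_1$ and $Y_0$ be the satisfiable and unsatisfiable CNF formulas of length at most $q$. Put $a=4q$ and $m=a^{\lceil1/\gamma\rceil}$. Given formulas $f_i^{+1},f_i^{-1}$ for $1\le i\le m$, on disjoint variables, we first build a homogeneous linear system in $\pm1$ variables.

Introduce variables $x_0,\dots,x_m$. In the $i$th pair of formulas, a literal is a variable or its negative, and it counts as true if it equals $x_{i-1}$. Add the literal $-x_i$ to every clause of $f_i^{+1}$, and the literal $x_i$ to every clause of $f_i^{-1}$. Replace each resulting clause, with literals $l_1,\dots,l_c$, by
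\[
l_1+\dots+l_c+s_1+\dots+s_{c-1}=x_{i-1},
\]
with new slack variables $s_1,\dots,s_{c-1}$. The slacks can be chosen exactly when some literal is true. Hence $(x_0,\dots,x_m)$ extends to a solution if and only if $f_i^{x_{i-1}x_i}$ is satisfiable for every $i$. Pad the formula variables and slacks of each pair to exactly $a$ variables, and add $a$ variables constrained to equal $x_i$. These $2a$ variables and $x_i$ form group $i$, and $x_0$ forms group $0$.

The graph has two vertices $v^+,v^-$ for each variable $v$, so $n=2+2m(2a+1)\le8am$. For $u\in\mathbb R^n$, write each equation in terms of $v=u_{v^+}-u_{v^-}$, and add equations saying that all the sums $u_{v^+}+u_{v^-}$ are equal. This is a system $Bu=0$ with $B$ an integer matrix and $B\one=0$. Give each pair of vertices $\{g,g'\}$ the weight $M-(B^\top B)_{gg'}$, where the integer $M$ is one more than the largest entry of $B^\top B$. The Laplacian is $B^\top B+M(nI-\one\one^\top)$, so
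\[
w(\partial C)=\|B\one_C\|^2+M|C||\bar C|.
\]
With $\rho=Mn$, each member of $\Ccal(\rho)$ contains one vertex of every pair $v^+,v^-$, and the members correspond exactly to the $\pm1$ solutions.

Now draw $x$ uniformly from $\{\pm1\}^{m+1}$, draw $f_i^{x_{i-1}x_i}$ from $\nu_1$, and let the other formula of each pair be a decoy. Extend $x$ to a solution using the witnesses, setting the decoy and padding variables to true. Fix the slacks by a greedy rule when $x_{i-1}=1$, and by the negated rule when $x_{i-1}=-1$. Let $\eta=6$ and $\eta'=6n^{1/4-\gamma}$, and set $\beta_{v^\pm}=\pm v\eta'/\sqrt n$. This signal belongs to $H_1(\rho,\eta')$. The circuit can compute its signs from the decoys and the hard-wired data, and it stores both possible values of each coordinate of $y$.

In world 0, every solution agrees with $x$ or with $-x$ on the $x_i$ and their copies, which account for at least half of the vertices. So one unit vector orthogonal to $\one$ has inner product at least $6/\sqrt2$ in absolute value with every signal in $H_1(\rho,6)$. Rejecting when its inner product with $y$ exceeds $2$ in absolute value has risk below $1/4$. The competitive test therefore has advantage at least $3/4$.

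In world 1, $x$ is independent of the formulas. Given the formulas, the signal on group $i\ge1$ is an odd function of $(x_{i-1},x_i)$, and on group $0$ it is an odd function of $x_0$. For two independent signals, $\langle\beta,\beta'\rangle=\sum_{i=0}^mZ_i$, where $\EE Z_i=0$ and $|Z_i|\le\eta'^2/m$. The terms with even $i$ are independent, as are those with odd $i$. The Cauchy--Schwarz inequality and Hoeffding's lemma give $1+\chi^2\le\exp(2\eta'^4/m)$. Finally,
\[
\eta'^4/m\le6^4\cdot8a\,n^{-4\gamma}=O(a^{-3}),
\]
so the advantage is at most $1/4$ for large $q$. Lemma \ref{lem:decoy} now gives circuits of polynomial size for satisfiability.
\end{proof}

\subsection{Proofs in Section 4}

Trees and lattices are planar, so $\alpha$ is a constant for them. Since $\Psi\ge2$, we only need to prove the lower bounds when the claimed rate exceeds a large constant.

\begin{proof}[Proof of Corollary \ref{cor:tree}]
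Every block of a $\phi$-packing has a boundary edge, and so has at least $1/\phi$ vertices. By \eqref{eq:facts}, $\Psi(\phi)\lesssim1+\sqrt{n\phi}$. Conversely, the smallest complete subtrees with at least $3/\rho$ vertices form a $\rho/3$-packing with $\asymp n\rho$ blocks of equal size. Apply \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lattice}]
The isoperimetric inequality of \cite{BL} implies $|\partial S|\ge\sqrt{|S|}$ for $|S|\le2n/3$. So a $\phi$-packing has at most $n\phi^2$ blocks. Conversely, disjoint squares of side $\lceil12/\rho\rceil$ form a $\rho/3$-packing with $\asymp n\rho^2$ blocks. Apply \eqref{eq:facts} and \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kron}]
Let $0=\kappa_1<\kappa_2\le\dots\le\kappa_p$ be the Laplacian eigenvalues of $H$. Those of $G$ are the sums $\sum_ip^{i-\ell}\kappa_{k_i}$. Such a sum is at most $2\rho$ only if $k_i=1$ whenever $p^i>2n\rho/\kappa_2$. Hence $D_\rho\le2n\rho/\kappa_2$. Conversely, fixing the first $i\ge1$ coordinates gives $p^i$ blocks of equal size with $w(\partial S)\le p^{i+1}|S|/n$. Take the largest $i$ with $p^{i+1}\le n\rho/3$ and apply \eqref{eq:sandwich}.
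\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:path}]
The intervals $(2^j,2^{j+1}]$ form a $3$-packing with $\asymp\log n$ scales, so $\Psi(\rho/3)\gtrsim\log\log n$. The edge $\{i,i+1\}$ has weight at least $\min\{i,n-i\}/2$. So in a $\phi$-packing, the boundary edges of a block of scale $j$ lie within $4\phi2^j$ of an end of the path. Such a block either lies in these two end segments or contains everything between them. Hence $N_j\le8\phi+1$, and $\Psi(\phi)\lesssim\log\log n$ for fixed $\phi$. Apply \eqref{eq:sandwich}.

The Laplacian maps a polynomial in $i$ of degree $k\ge1$ to one of the same degree, and multiplies its leading coefficient by $k(k+1)/n$. Its eigenvalues are therefore $k(k+1)/n$ for $0\le k<n$. The number of these that are at most $\rho$ is of order $\sqrt n$, which gives the claim about \eqref{eq:old}.
\end{proof}

\end{document}
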